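\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Polynomial forecasters competing with Banach lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online square-loss regression with signals in a Banach lattice. For signals in $L_q$, $q>2$, Zhdanov, Chernov and Kalnishkan obtained regret $T^{1-1/q}$ with predictions linear in the past outcomes, whereas the minimax regret is of order $\sqrt T$. We find how much of this gap polynomial predictions can close. Every forecaster of degree $k$ has regret at least $ck^{-4}T^{(3q-2)/(3q+2)}$, even if it knows all the signals in advance. An explicit cubic forecaster attains this order without knowing them. Thus degree three improves on degrees one and two, and no fixed degree improves on three. The lower bound extends, up to logarithms, to analytic forecasters. For $p$-convex and $q$-concave lattices, the cubic forecaster improves the exponent of Zhdanov, Chernov and Kalnishkan for all $p,q$ for which any method can.
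\end{abstract}

\section{Introduction}
In online regression a learner sees a signal $x_t$, makes a prediction $\gamma_t$, and then observes an outcome $y_t$. After $T$ steps its square loss $L_T(\gamma)$ is compared with the loss $L_T(f)$ of a benchmark predictor $f$. One looks for inequalities
\[
L_T(\gamma)\le L_T(f)+R
\]
that hold for all sequences, with the regret $R$ growing slowly in $T$.

\citet{ZCK} considered signals in a Banach lattice and benchmark predictors in its dual. Their algorithm BLAAR is \emph{semi-online}: it receives all the signals beforehand. It chooses a scalar product on their span and runs KAAR, the kernel form of the forecaster of \citet{Vovk} and \citet{AW}. In $L_q$ its regret is $O(T^{1/2+|1/2-1/q|})$. The authors suggested that bounds of this kind might be optimal and pointed to the absence of lower bounds.

For $q>2$, mirror descent is known to achieve regret $O(\sqrt T)$ \citep{Gentile,SST}. It depends on the outcomes in a much more complicated way than BLAAR, whose predictions are linear in them. We ask how much of this nonlinearity is needed, and measure it by the degree of the prediction as a polynomial in the past outcomes. The dependence on the signals is not restricted, so every choice of kernel and every preprocessing of the signals is allowed.

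For $L_q$ with $2<q<\infty$ the answer is as follows, up to constant factors.
\begin{center}
\begin{tabular}{ll}
Forecasters & Best possible regret\\ \hline
degree $1$ or $2$ & $T^{1-1/q}$\\
any fixed degree $k\ge3$ & $T^{(3q-2)/(3q+2)}$\\
unrestricted & $T^{1/2}$
\end{tabular}
\end{center}
Our main result is the middle line. The lower bound comes from evaluating the forecaster at imaginary outcomes. The matching upper bound comes from running KAAR on products of pairs of residuals.

Section~\ref{sec:degrees} sets up the problem and treats degrees one and two. Section~\ref{sec:bounds} states the lower bound and describes the cubic forecaster. Section~\ref{sec:appl} draws consequences for analytic forecasters, the Aggregating Algorithm and Besov spaces. Section~\ref{sec:disc} compares the results with earlier work and lists what remains open. The longer proofs are in the Appendix.

\section{Forecasters of different degrees}\label{sec:degrees}
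Let $B$ be a real Banach space. Throughout, the signals satisfy $\|x_t\|_B\le1$, the outcomes lie in $[-1,1]$, and the predictions are real numbers. Other bounds on signals and outcomes reduce to these by scaling. For $f\in B^*$ we put
\[
L_T(\gamma)=\sum_{t=1}^T(y_t-\gamma_t)^2,\qquad L_T(f)=\sum_{t=1}^T(y_t-f(x_t))^2 .
\]
We write $|v|$ for the Euclidean norm of a vector, $A'$ for the transpose, and $\preceq$ for the positive semidefinite order.

\begin{definition}
Fix $x_1,\dots,x_T$. A forecaster has \emph{degree $k$} if each $\gamma_t$ is a real polynomial of degree at most $k$ in $y_1,\dots,y_{t-1}$. Its \emph{regret} is the supremum of $L_T(\gamma)-L_T(f)$ over $y\in[-1,1]^T$ and $\|f\|\le1$. We denote by $R^k_T(B)$ the supremum over the signals of the infimum of the regret over forecasters of degree $k$.
\end{definition}

The order of the supremum and the infimum makes this a semi-online quantity. Lower bounds on it therefore apply to online forecasters too. BLAAR has degree one, so the following is known.

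\begin{theorem*}[\citealp{ZCK}]
For $2\le q<\infty$ we have $R^1_T(L_q)\le 2T^{1-1/q}$.
\end{theorem*}

The usual Hadamard matrix argument against kernel methods \citep[see][]{WV} shows that this order is correct, even for degree two.

\begin{lemma}\label{lem:hadamard}
For $2\le q<\infty$ we have $R^2_T(\ell_q)\ge T^{1-1/q}/2$.
\end{lemma}
\begin{proof}
Let $n\in(T/2,T]$ be a power of two. As the first $n$ signals take the rows of an $n\times n$ Hadamard matrix multiplied by $n^{-1/q}$. As the outcomes take a random column with a random sign. Set the remaining signals and outcomes to zero. Products of one, two or three distinct outcomes have mean zero. Hence $\E y_t\gamma_t=0$ and $\E L_T(\gamma)\ge n$. The matching signed coordinate functional has loss $n(1-n^{-1/q})^2\le n-n^{1-1/q}$.
\end{proof}

\begin{remark}
For degree $k$ one might try $(k+1)$-wise independent outcomes. This gives nothing beyond $\sqrt T$ once $k+1$ is even and at least $q$, because Khintchine's inequality in $L_q$ then holds for such outcomes \citep[see][]{PS}. Our lower bound has a different cause.
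\end{remark}

We shall use KAAR with several outcomes revealed at each step. Let a vector $z=(z_1,\dots,z_T)$ be divided into blocks, and let $P\succeq0$ be a matrix divided in the same way. Let $P^{(t)}$ be the submatrix of the first $t$ blocks and $M^{(t)}=P^{(t)}(I+P^{(t)})^{-1}$. The \emph{KAAR prediction} $\widehat z_t$ is the last block of $M^{(t)}(z_1,\dots,z_{t-1},0)$. The \emph{leverage} $D_t$ is the last diagonal block of $M^{(t)}$. Put
\begin{equation}\label{eq:Psi}
\Psi_P(z)=z'P(I+P)^{-1}z=\min_\zeta\bigl(|z-\zeta|^2+\zeta'P\zeta\bigr).
\end{equation}
The next lemma is a block form of the standard analysis \citep[compare][]{ZK}.

\begin{lemma}\label{lem:kaar}
We have $0\preceq D_t\preceq I$, $D_t\preceq P_{tt}$, and
\[
\sum_t\bigl(2z_t'\widehat z_t-|\widehat z_t|^2\bigr)\ge\Psi_P(z)-\sum_t z_t'D_tz_t .
\]
\end{lemma}
\begin{proof}
Let $E_t$ be the Schur complement of $I+P^{(t-1)}$ in $I+P^{(t)}$. Then $I\preceq E_t\preceq I+P_{tt}$ and $D_t=I-E_t^{-1}\preceq E_t-I$, which gives the first two claims. Block elimination gives
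\[
z'(I+P)^{-1}z=\sum_t(z_t-\mu_t)'E_t^{-1}(z_t-\mu_t),
\]
where $\mu_t=P_{t,<t}(I+P^{(t-1)})^{-1}z_{<t}=E_t\widehat z_t$. Subtracting this from $|z|^2$, we get $\Psi_P(z)=\sum_t(z_t'D_tz_t+2z_t'\widehat z_t-\widehat z_t'E_t\widehat z_t)$. It remains to use $E_t\succeq I$.
\end{proof}

\section{Theoretical bounds for forecasters of higher degree}\label{sec:bounds}
We write
\[
\kappa=\kappa(q)=\frac{3q-2}{3q+2}.
\]
For $q>2$ we have $1/2<\kappa<1-1/q$. We say that $B$ \emph{contains the spaces $\ell_q^N$ with distortion $\Delta$} if for every $N$ there is a linear map $\iota:\ell_q^N\to B$ with $\|v\|_q\le\|\iota v\|\le\Delta\|v\|_q$. Every infinite-dimensional $L_q$ does so with $\Delta=1$.

\begin{theorem}\label{thm:lower}
Let $2\le q<\infty$, and let $B$ contain the spaces $\ell_q^N$ with distortion $\Delta$. Then for all positive integers $k$ and $T$,
\[
R^k_T(B)\ge\frac{T^{\kappa}}{810\,\Delta^4(k+1)^4}.
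\]
\end{theorem}

In particular, for $q>2$ the minimax regret $\sqrt T$ requires a degree that grows as a power of $T$.

The proof is in the Appendix. Its idea is to give the outcomes a small bias $\beta$ along a Hadamard column. The expected gain of the forecaster is a polynomial in $\beta$. We show that a regret bound also constrains this polynomial at the imaginary bias $i\beta$, where the quadratic term changes sign. Adding the two constraints leaves the forecaster a gain of only $O(T\beta^4)$, while the benchmark gains an amount linear in $\beta$.

Algorithm~\ref{alg:cubic} shows that the exponent is exact. It represents the signal $x_t$ by a \emph{feature}: a function $\phi_t$ on a fixed space with a measure $\nu$, such that
\begin{equation}\label{eq:feature}
\phi_t\in\{-1,0,1\},\qquad \int|\phi_t|\,d\nu\le1 .
\end{equation}
For $L_q$ over a $\sigma$-finite measure space $(\Omega,d\omega)$ we use the space $\Omega\times(0,\infty)$ with $d\nu=d\omega\,da$ and
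\begin{equation}\label{eq:Lqfeature}
\phi_t(\omega,a)=\sign x_t(\omega)\cdot\mathbf 1\{a<|x_t(\omega)|^q\}.
\end{equation}
Then $\int\phi_s\phi_t\,d\nu=\int\sign(x_sx_t)\min(|x_s|,|x_t|)^q\,d\omega$, a signed form of the histogram intersection of \citet{SB}. The same formula holds for four factors. These integrals are all that the algorithm needs from the signals.

\begin{algorithm}[ht]
\caption{Cubic forecaster with parameter $\rho\in[1/T,1]$.}
\label{alg:cubic}
\begin{algorithmic}
\STATE Put $\ell=\lceil\log_2T\rceil+1$. Let $\Theta_{st}$ be the fraction of $j\in\{0,\dots,\ell-1\}$ with $\lceil s/2^j\rceil=\lceil t/2^j\rceil$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Step 1.} Read $\phi_t$. Compute row $t$ of the lower triangular Cholesky factor $A$ in $AA'=I+K$, where $K_{st}=\rho\int\phi_s\phi_t\,d\nu$. Put
\[
m_t=\frac1{A_{tt}}\sum_{s<t}A_{ts}r_s,\qquad
\psi_t=\frac1{A_{tt}}\Bigl(\phi_t-\sum_{s<t}A_{ts}\psi_s\Bigr).
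\]
\STATE \textbf{Step 2.} Let $\widehat r_t$ and $d_t$ be the KAAR prediction and leverage for the scalar sequence $r_1,r_2,\dots$ and the matrix
$P_{st}=\frac12(1+\Theta_{st})\rho\int\psi_s\psi_t\,d\nu$.
\STATE \textbf{Step 3.} Let $\widehat z_t$ and $D_t$ be the KAAR prediction and leverage for the blocks $z_t=(r_sr_t)_{s<t}$ and the matrix
\[
Q_{(s,t),(u,v)}=\frac{\rho}{\ell^2}\int\psi_s\psi_t\psi_u\psi_v\,d\nu\qquad(s<t,\ u<v).
\]
Put $c_t=r_{<t}'D_tr_{<t}/T$, where $r_{<t}=(r_1,\dots,r_{t-1})'$.
\STATE \textbf{Step 4.} Predict $\gamma_t=(m_t+\eta_t)/A_{tt}$, where
\[
\eta_t=\frac1{11}\Bigl(4\widehat r_t+\frac{r_{<t}'\widehat z_t}{T}-\Bigl(4d_t+c_t+\frac{m_t^2}{4T}\Bigr)m_t\Bigr).
\]
\STATE Read $y_t$ and put $r_t=y_t/A_{tt}-m_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The quantities $m_t$ and $\widehat r_t$ are linear in the past outcomes, and $\widehat z_t$ and $c_t$ are quadratic. So the forecaster has degree three. At step $t$ it uses only the signals $x_1,\dots,x_t$.

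\begin{theorem}\label{thm:Lq}
Let $2<q<\infty$. With the features \eqref{eq:Lqfeature} and $\rho=T^{\kappa-1}$, Algorithm~\ref{alg:cubic} satisfies
\[
L_T(\gamma)\le L_T(f)+C_q(1+\|f\|^2)T^{\kappa}
\]
for all signals, all outcomes and all $f\in(L_q)^*$. Hence, for infinite-dimensional $L_q$ and every fixed $k\ge3$, the order of $R^k_T(L_q)$ is exactly $T^\kappa$.
\end{theorem}

With other features the same algorithm works in general lattices.

\begin{definition}
A Banach lattice is \emph{$p$-convex} and \emph{$q$-concave} if there is a constant $M$ such that every finite family $(x_j)$ satisfies
\[
\Bigl\|\Bigl(\sum|x_j|^p\Bigr)^{1/p}\Bigr\|\le M\Bigl(\sum\|x_j\|^p\Bigr)^{1/p},\qquad
\Bigl(\sum\|x_j\|^q\Bigr)^{1/q}\le M\Bigl\|\Bigl(\sum|x_j|^q\Bigr)^{1/q}\Bigr\|.
\]
\end{definition}

For such lattices with $1<p\le2\le q<\infty$, \citet{ZCK} obtained the exponent $\max\{1/p,1-1/q\}$. If $1/p+1/q\ge1$, no forecaster can improve it for the whole class. Indeed, in $\ell_p$ take the unit vectors as signals, independent signs as outcomes, and $f=T^{1/p-1}y$; the expected regret is at least $T^{1/p}$. In all other cases degree three gives an improvement.

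\begin{theorem}\label{thm:lattice}
Let $B$ be a separable $p$-convex and $q$-concave Banach lattice, where $1<p\le2<q<\infty$ and $1/p+1/q<1$. Put
\[
\kappa^*=\max\Bigl\{\frac{3q-2}{3q+2},\ \frac q{p+q}\Bigr\}<1-\frac1q .
\]
There is a fixed map from signals to features for which Algorithm~\ref{alg:cubic} with $\rho=T^{\kappa^*-1}$ satisfies
\[
L_T(\gamma)\le L_T(f)+C_B(1+\|f\|^2)T^{\kappa^*}
\]
for all signals, all outcomes and all $f\in B^*$. If $p=4q/(3q-2)$, the last term has an additional factor $\ln^2(2T)$.
\end{theorem}

For $p>4q/(3q-2)$ we have $\kappa^*=\kappa$, which matches Theorem~\ref{thm:lower}. Separability is no restriction in the semi-online setting, since the signals generate a separable sublattice. If $T$ is unknown, restarting at powers of two changes only the constants.

\section{Applications}\label{sec:appl}

\subsection{Analytic forecasters}
The constant in Theorem~\ref{thm:lower} depends polynomially on the degree. This lets us pass from polynomials to analytic functions. Let $U_\delta\subset\mathbb C$ be the open $\delta$-neighbourhood of $[-1,1]$.

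\begin{definition}
A forecaster is \emph{$(\delta,M)$-analytic} if each $\gamma_t$ extends to a holomorphic function on $U_\delta^{t-1}$ of modulus at most $M$.
\end{definition}

\begin{corollary}\label{cor:analytic}
Let $B$ be as in Theorem~\ref{thm:lower}, $\delta>0$ and $M\ge2$. For every $T$ there are signals on which every $(\delta,M)$-analytic forecaster has regret at least
\[
\frac{c\,T^\kappa}{\ln^4(MT)}-1,
\]
where $c>0$ depends only on $\delta$ and $\Delta$.
\end{corollary}

So in $L_q$ no analytic forecaster with fixed $\delta$ and $\ln M=T^{o(1)}$ has a better exponent than the cubic one.

\subsection{The Aggregating Algorithm with other priors}
KAAR arises from the Aggregating Algorithm with a Gaussian prior, and one may try to improve BLAAR by changing the prior. Let $\Pi$ be any probability measure on prediction sequences $F\in[-1,1]^T$. It may depend on all the signals; for example, it may come from a prior on the unit ball of $B^*$. With the usual learning rate and substitution rule \citep{Vovk}, the Aggregating Algorithm predicts
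\[
\gamma_t=\frac12\ln\frac{Z_t(y_{<t},1)}{Z_t(y_{<t},-1)},\qquad
Z_t(y)=\int e^{-\frac12\sum_{s\le t}(y_s-F_s)^2}\,\Pi(dF).
\]

\begin{corollary}\label{cor:AA}
Let $B$ be as in Theorem~\ref{thm:lower} and $\delta>0$. For every $T$ there are signals with the following property. If no $Z_t$ has a zero in $U_\delta^t$, then the regret of the Aggregating Algorithm is at least $cT^\kappa/\ln^4(2T)-1$, where $c>0$ depends only on $\delta$ and $\Delta$.
\end{corollary}

A sequence of priors can therefore beat the exponent $\kappa$ only if complex zeros of the partition functions $Z_t$ approach the real outcomes. In statistical physics this is the Lee--Yang description of a phase transition.

\subsection{Signals from Besov spaces}
\citet{ZCK} proposed to treat images and sounds as signals in Sobolev or Besov spaces. Through a wavelet basis, $B^s_{a,b}(\R^m)$ with $1<a,b<\infty$ is isomorphic to the lattice $\ell_b(\ell_a)$. Put $p=\min\{a,b,2\}$ and $q=\max\{a,b\}$. This lattice is $p$-convex and $q$-concave, and it contains $\ell_q$. If $q>2$ and $p>4q/(3q-2)$, then Theorems~\ref{thm:lower} and~\ref{thm:lattice} show that $R^k_T(B^s_{a,b})$ has order $T^{\kappa}$ for every fixed $k\ge3$.

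For instance, take $a=b=10$. An average regret of $\varepsilon$ per step requires about $\varepsilon^{-10}$ steps with linear or quadratic forecasters, $\varepsilon^{-8}$ steps with any higher fixed degree, and $\varepsilon^{-2}$ steps without restrictions.

\section{Discussion}\label{sec:disc}
Unrestricted regret is now well understood. \citet{RS} described it through sequential entropy, and \citet{JPR} gave lower bounds in the semi-online setting, which is now called transductive. \citet{QRZ} studied priors that depend on the signals. Lower bounds valid for all forecasters cannot exceed the order $\sqrt T$ in $L_q$, $q\ge2$, so they do not detect the obstacle studied here.

Lower bounds for restricted methods have mostly concerned linear ones. Examples are the work of \citet{DLM} on estimation, \citet{WV} on kernel algorithms, and \citet{BW} on online forecasting. Polynomials of higher degree were studied by \citet{KR} and \citet{SW}, who bound their average error under a given distribution. Theorem~\ref{thm:lower} instead uses the fact that one polynomial must have small regret on all outcome sequences. We know of no earlier appearance of the exponent $\kappa$, or of a hierarchy of regret rates that stops at degree three.

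Several tools are borrowed. The reduction of a bounded polynomial to its quadratic part at a small bias is familiar from complexity theory, for example from \citet{RT}. The truncation in Corollary~\ref{cor:analytic} follows the interpolation method of \citet{Barvinok}. The features for lattices rest on theorems of \citet{Pisier} and \citet{Loz}.

Three questions remain open. For lattices with $1/p+1/q<1$ and $p<4q/(3q-2)$, we only know that the worst exponent for a fixed degree $k\ge3$ lies between $\max\{1/p,\kappa\}$ and $q/(p+q)$. We do not know the exact regret when the degree grows as a power of $T$. Finally, our lower bound does not cover polynomials followed by clipping to $[-1,1]$.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:lower}}
We use two classical facts. For the first, see \citet[Theorems 9.21 and 9.22]{OD}; the norms refer to the uniform distribution.

\begin{theorem*}[Hypercontractivity]
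A real polynomial $P$ of degree at most $j$ on $\{-1,1\}^m$ satisfies $\|P\|_s\le(s-1)^{j/2}\|P\|_2$ for $s\ge2$, and $\|P\|_2\le e^j\|P\|_1$.
\end{theorem*}

\begin{theorem*}[Bernstein]
A polynomial of degree at most $d$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(a+b)^d$ inside the ellipse with foci $\pm1$ and semi-axes $a,b$.
\end{theorem*}

The first lemma says that nonnegativity survives a small imaginary bias.

\begin{lemma}\label{lem:imag}
Let $P$ be a real multilinear polynomial of degree at most $d$, $d\ge2$, that is nonnegative on $\{-1,1\}^m$. If $0\le\beta\le(9dm)^{-1/2}$, then
\[
\tfrac12\bigl(P(i\beta,\dots,i\beta)+P(-i\beta,\dots,-i\beta)\bigr)\ge0 .
\]
\end{lemma}
\begin{proof}
We may assume $\E P=\|P\|_1=1$. Write $P(z,\dots,z)=\sum_ja_jz^j$. Then $a_0=1$ and $a_j=\E(PS_j)$, where $S_j$ is the $j$th elementary symmetric polynomial. Since $\|S_j\|_2^2=\binom mj\le m^j$, hypercontractivity gives $\|S_j\|_d\le(dm)^{j/2}$. It also gives
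\[
\|P\|_{d/(d-1)}\le\|P\|_1^{1-2/d}\|P\|_2^{2/d}\le e^2 .
\]
By H\"older's inequality, $|a_j|\beta^j\le e^23^{-j}$. Only even $j$ contribute to the expression in the lemma, so it is at least $1-e^2\sum_{j\ge1}9^{-j}=1-e^2/8>0$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $G$ be a polynomial of degree at most $d$ with $G(0)=0$ and $|G|\le M$ on $[-1,1]^n$. Let $G_2$ be its homogeneous part of degree two. For $v\in[-1,1]^n$ and complex $z$ with $|z|\le1/(2d)$,
\[
\Bigl|\tfrac12\bigl(G(zv)+G(-zv)\bigr)-z^2G_2(v)\Bigr|\le4Md^4|z|^4 .
\]
\end{lemma}
\begin{proof}
Apply Bernstein's inequality to $z\mapsto G(zv)$ with $b=1/d$ and $a=\sqrt{1+b^2}$. As $a+b\le e^b$, we get $|G(zv)|\le eM$ for $|z|\le1/d$. By Cauchy's estimate, the coefficient of $z^j$ has modulus at most $eMd^j$. Summing over even $j\ge4$ gives at most $\frac43eMd^4|z|^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
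Put
\[
d=k+1,\quad \tau=\frac{T^{-1/(3q+2)}}{\Delta},\quad m=\Bigl\lceil\frac{9d^3}{\tau^2}\Bigr\rceil,\quad
\beta=\frac1{\sqrt{9dm}},\quad \varepsilon=80d^4\beta^3 .
\]
Then $m\le10d^3/\tau^2$, and
\begin{equation}\label{eq:params}
\frac{\tau^2}{90d^4}\le\beta^2\le\frac{\tau^2}{81d^4},\qquad \varepsilon\le\tau^2\beta\le\min\{\beta,\tau^3\}.
\end{equation}
We must show that $R_T^k(B)\ge T\tau^4/(810d^4)$. If $m>T$, this number is less than $1$. Regret $1$ can be forced in the first step, with zero signals and outcomes afterwards. So assume $m\le T$.

\emph{The signals.} Let $N$ be the largest power of two with $n:=Nm\le T$. Then $n>T/2$ and $N\le T\tau^2$. Divide the first $n$ steps into $N$ blocks of length $m$, and take an $N\times N$ Hadamard matrix. Throughout the $j$th block the signal is $\varepsilon\iota(v_j)$, where $v_j$ is the $j$th row. Its norm is at most
\[
\Delta\varepsilon N^{1/q}\le\Delta(T\tau^{3q+2})^{1/q}\le1 .
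\]
After step $n$ the signals and outcomes are zero. These steps cannot reduce the regret, and we ignore them.

For $s\in\R^N$, let $\bar s\in\R^n$ equal $s_j$ on the $j$th block. By the Hahn--Banach theorem, the coordinate functionals on $\iota(\ell_q^N)$ extend to $B$ with norm at most $1$. So the benchmark class contains predictors with the prediction vectors $F=\pm\varepsilon\bar h$, for every column $h$, and $F=0$.

\emph{The gain polynomial.} Take a forecaster of degree $k$ with regret $R$. We may assume $R\le n$. Let $G$ be the multilinear polynomial that equals $\sum_{t\le n}y_t\gamma_t$ on $\{-1,1\}^n$. It has degree at most $d$. Since $\gamma_t$ depends only on earlier outcomes, $G(0)=0$. For $y\in\{-1,1\}^n$ and $F$ as above, the definition of regret gives
\begin{equation}\label{eq:regret}
2G(y)\ge|\gamma|^2+2y'F-|F|^2-R .
\end{equation}
With $F=0$ we obtain $|\gamma|^2\le2\sqrt n\,|\gamma|+n$. Hence $|\gamma|\le(1+\sqrt2)\sqrt n$ and $|G(y)|\le5n/2$. By multilinearity the last bound holds on $[-1,1]^n$, and so does \eqref{eq:regret} with the term $|\gamma|^2$ omitted.

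Let $X$ be the trace of the quadratic form $s\mapsto G_2(\bar s)$ on $\R^N$. The mean of this form over all sign vectors is $X$. Its mean over the Hadamard columns is also $X$, because the rows are orthogonal.

\emph{Real bias.} Take $y=\pm\beta\bar h$ and $F=\pm\varepsilon\bar h$ with the same sign. As $\varepsilon\le\beta$, we get $2G(\pm\beta\bar h)\ge n\beta\varepsilon-R$. Average over the sign and the column, and apply Lemma~\ref{lem:taylor} with $z=\beta$:
\begin{equation}\label{eq:real}
\beta^2X+10nd^4\beta^4\ge\tfrac12n\beta\varepsilon-\tfrac12R .
\end{equation}

\emph{Imaginary bias.} By \eqref{eq:regret}, the polynomial $G+R/2$ is nonnegative on $\{-1,1\}^n$. Set all the variables of the first block to $i\beta$, then all to $-i\beta$, and average the two results. This gives a real multilinear polynomial of degree at most $d$ in the other variables. By Lemma~\ref{lem:imag} it is nonnegative whenever those variables are signs. Repeating the operation for each block, we find that the mean of $G(i\beta\bar s)$ over $s\in\{-1,1\}^N$ is at least $-R/2$. Lemma~\ref{lem:taylor} with $z=i\beta$ gives
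\begin{equation}\label{eq:imaginary}
-\beta^2X+10nd^4\beta^4\ge-\tfrac12R .
\end{equation}

Adding \eqref{eq:real} and \eqref{eq:imaginary} and using \eqref{eq:params}, we conclude that
\[
R\ge\tfrac12n\beta\varepsilon-20nd^4\beta^4=20nd^4\beta^4\ge\frac{T\tau^4}{810d^4}.\qedhere
\]
\end{proof}

\subsection*{Analysis of Algorithm~\ref{alg:cubic}}
The following lemma does not involve the Banach space. The number $\lambda$ in it measures what the algorithm gains in Steps 2--4. Part (b) will show that the benchmark can gain much only if $\lambda$ is large.

\begin{lemma}\label{lem:core}
Let the features satisfy \eqref{eq:feature}. For every $y\in[-1,1]^T$ there are $w\in\R^T$ and $\lambda\ge1$ with the following properties.

\textup{(a)} For all $F\in\R^T$,
\[
L_T(\gamma)\le|y-F|^2+2w'F+(2-\lambda/250)\rho T .
\]

\textup{(b)} Let $\alpha,\sigma>0$, and let a set $S$ satisfy $\nu(S)\le\sigma$ and $\int_S|\phi_t|\,d\nu\le\alpha$ for all $t$. Then $J(S):=\frac1T\int_S|\sum_tw_t\phi_t|\,d\nu$ satisfies
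\[
J(S)\le\min\Bigl\{\alpha,\ \sqrt{\lambda\sigma/T},\ 3\lambda^{1/4}\bigl((\rho\alpha^3\sigma)^{1/4}+\sigma^{3/4}\sqrt{\ell/T}\bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Regard $\phi$ and $\psi$ as column vectors of functions. The algorithm computes $r=A^{-1}y$ and $\psi=A^{-1}\phi$. Since $AA'=I+K$ and $K_{tt}\le\rho$, the matrix $A^{-1}$ is a contraction and $1\le A_{tt}^2\le1+\rho$. Put $w=(A^{-1})'r$ and $V=w'\phi=r'\psi$. Then
\[
|w|^2\le|r|^2\le T,\qquad \sum_t\psi_t^2\le T,\qquad |r_t+m_t|\le1,\qquad m_t^2\le4T .
\]
The matrix $H=\rho\int\psi\psi'\,d\nu=A^{-1}K(A^{-1})'$ satisfies $0\preceq H\preceq I$ and $\tr H\le\rho T$. Define
\begin{equation}\label{eq:lambda}
\lambda=1+\frac1{\rho T}\Bigl(r'Hr+\frac{\Psi_Q(z)}T+\frac1T\sum_tr_t^4\Bigr).
\end{equation}

\emph{Proof of (a).} For $\xi\in\R^T$ let $\Gamma(\xi)=\sum_t(2r_t\xi_t-\xi_t^2)$. This is a concave function of $\xi$. Expanding the squares and using the bounds on $A_{tt}$, we get $(y_t-\gamma_t)^2\le(r_t-\eta_t)^2+\rho$. Also $|y-F|^2\ge|r-A^{-1}F|^2\ge|r|^2-2w'F$. Therefore
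\[
L_T(\gamma)\le|y-F|^2+2w'F+\rho T-\Gamma(\eta),
\]
and it suffices to show $\Gamma(\eta)\ge(\lambda/250-1)\rho T$. We estimate $\Gamma$ on each ingredient of $\eta$.

Let $\bar H_{st}=\Theta_{st}H_{st}$. This is the average of $\ell$ block diagonal parts of $H$, one for each partition into dyadic intervals. So $0\preceq\bar H\preceq I$, and $P=(H+\bar H)/2$ satisfies $0\preceq P\preceq I$ and $\tr P\le\rho T$. Lemma~\ref{lem:kaar} gives $d_t\in[0,1]$ and
\begin{equation}\label{eq:g1}
\Gamma(\widehat r)\ge\tfrac14(r'Hr+r'\bar Hr)-\sum_td_tr_t^2,\qquad \sum_td_t\le\rho T .
\end{equation}

Next let $\xi_t=r_{<t}'\widehat z_t/T$. Then $r_t\xi_t=z_t'\widehat z_t/T$ and $\xi_t^2\le|\widehat z_t|^2/T$. Lemma~\ref{lem:kaar} gives $c_t\in[0,1]$ and
\begin{equation}\label{eq:g2}
\Gamma(\xi)\ge\frac{\Psi_Q(z)}T-\sum_tc_tr_t^2 .
\end{equation}
For an interval $\mathcal I$ of steps put $V_{\mathcal I}=\sum_{s\in\mathcal I}r_s\psi_s$. The set $\{1,\dots,t-1\}$ is a disjoint union of at most $\ell$ dyadic intervals. Using $D_t\preceq Q_{tt}$, the Cauchy--Schwarz inequality and $\sum_t\psi_t^2\le T$, we get
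\begin{equation}\label{eq:c}
\sum_tc_t\le\frac{\rho}{\ell^2T}\sum_t\int\psi_t^2V_{\{1,\dots,t-1\}}^2\,d\nu
\le\frac\rho\ell\sum_{\mathcal I}\int V_{\mathcal I}^2\,d\nu=r'\bar Hr,
\end{equation}
where $\mathcal I$ runs over the intervals of all $\ell$ partitions.

For any numbers $b_t\in[0,1]$,
\begin{equation}\label{eq:g3}
\Gamma\bigl((-b_tm_t)_t\bigr)\ge-\sum_tb_t(2r_tm_t+m_t^2)\ge\sum_tb_t(r_t^2-1),
\end{equation}
because $(r_t+m_t)^2\le1$. We use this with $b_t=d_t$, with $b_t=c_t$, and with $b_t=m_t^2/(4T)$. For the last choice note that
\[
m_t^2(r_t^2-1)\ge\tfrac3{16}r_t^4-7 .
\]
Indeed, if $|r_t|\ge2$, then $m_t^2\ge r_t^2/4$ and $r_t^2-1\ge3r_t^2/4$. If $|r_t|<2$, the left side is at least $-4$ and the right side is less than $-4$.

The vector $\eta$ is the average of eleven vectors: four copies each of $\widehat r$ and $(-d_tm_t)_t$, and one copy each of $\xi$, $(-c_tm_t)_t$ and $(-m_t^3/(4T))_t$. Concavity and \eqref{eq:g1}--\eqref{eq:g3} give
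\[
11\,\Gamma(\eta)\ge r'Hr+\frac{\Psi_Q(z)}T+\frac3{64T}\sum_tr_t^4-4\rho T-\frac74
\ge\Bigl(\frac3{64}(\lambda-1)-6\Bigr)\rho T,
\]
where we used $\rho T\ge1$. This proves (a).

\emph{Proof of (b).} The first bound follows from $\sum_t|w_t|\le T$. The second follows from the Cauchy--Schwarz inequality and $\int V^2\,d\nu=r'Hr/\rho\le\lambda T$.

For the third, let $n=\sum_t|\phi_t|$, $n_0=T\alpha/\sigma$, and $\chi=\mathbf 1_S/(n+n_0)$. Since $\int_S(n+n_0)\,d\nu\le2T\alpha$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
J(S)^2\le\frac{2\alpha}T\int\chi V^2\,d\nu=\frac{2\alpha}T\,r'Wr,\qquad W=\int\chi\psi\psi'\,d\nu .
\end{equation}
The positive semidefinite matrix $W_0=\int\chi\phi\phi'\,d\nu$ has trace at most $\sigma$. Its absolute row sums are at most $\alpha$, hence so are its eigenvalues. Its Frobenius norm is therefore at most $\sqrt{\alpha\sigma}$. The same holds for $W=A^{-1}W_0(A^{-1})'$.

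Let $\zeta$ attain the minimum in \eqref{eq:Psi} for $\Psi_Q(z)$, and write $z_{st}=r_sr_t$. By \eqref{eq:lambda}, each of $\sum_tr_t^4$, $|z-\zeta|^2$ and $\zeta'Q\zeta$ is at most $\lambda\rho T^2$. We have
\[
r'Wr=\sum_tW_{tt}r_t^2+2\sum_{s<t}W_{st}(z_{st}-\zeta_{st})+2\int\chi\sum_{s<t}\zeta_{st}\psi_s\psi_t\,d\nu .
\]
The first two terms add up to at most $3T\sqrt{\lambda\rho\alpha\sigma}$. The third is at most
\[
2\|\chi\|_{L_2(\nu)}\,\ell\sqrt{\zeta'Q\zeta/\rho}\le\frac{2\sqrt\sigma}{n_0}\,\ell T\sqrt\lambda .
\]
Substitution into \eqref{eq:CS} yields $J(S)^2\le\sqrt\lambda\bigl(6\sqrt{\rho\alpha^3\sigma}+4\ell\sigma^{3/2}/T\bigr)$, which implies the third bound.
\end{proof}

\subsection*{Proofs of Theorems~\ref{thm:Lq} and~\ref{thm:lattice}}
We prove the two theorems together. For $L_q$ we take $p=2$; then $p>4q/(3q-2)$ and $\kappa^*=\kappa$. Put $\theta=1/p-1/q>0$. Constants $C$ depend only on $B$, and for $L_q$ only on $q$.

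A separable $p$-convex and $q$-concave lattice can be renormed so that both constants equal $1$. It can then be represented as a lattice of functions on a probability space $(\Omega,d\omega)$, with every functional given by integration against a function \citep[Proposition 1.d.8 and Theorem 1.b.14]{LT}. For function lattices $B_0,B_1$, the Calder\'on product $B_0^\theta B_1^{1-\theta}$ has the norm
\[
\|x\|=\inf\{c:|x|\le c\,u^\theta v^{1-\theta},\ u,v\ge0,\ \|u\|_{B_0}\le1,\ \|v\|_{B_1}\le1\}.
\]
We write $B_0^\times$ for the K\"othe dual, with norm $\sup\{\int|ug|\,d\omega:\|u\|_{B_0}\le1\}$.

\begin{theorem*}[\citealp{Pisier,Loz}]
Let $B$ be a function lattice as above, with both constants equal to $1$, and let $s=q(1-\theta)$. There is a Banach function lattice $B_0$ such that $B=B_0^\theta L_s^{1-\theta}$. Moreover, $B^\times=(B_0^\times)^\theta L_{s/(s-1)}^{1-\theta}$.
\end{theorem*}

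Consequently, to every $x$ in the unit ball of $B$ we can assign functions $u,\pi\ge0$, and to every $f$ in the unit ball of $B^*$ functions $g,h\ge0$, so that
\begin{equation}\label{eq:factor}
|x|=C_0u^\theta\pi^{1/q},\qquad |f|\le C_0g^\theta h^{1-1/p},\qquad
\int\pi,\ \int h,\ \int ug\ \le1 .
\end{equation}
Here $C_0$ depends only on $B$, and the last bound holds for every pair $x,f$. For $L_q$ no theorem is needed: take $C_0=1$, $u=1$, $\pi=|x|^q$ and $g=h=|f|^{q/(q-1)}$.

\begin{proof}
\emph{The features.} On $\Omega\times(0,\infty)^2$ with $d\nu=d\omega\,da\,db/b$, assign to $x$ the function
\[
\phi_x(\omega,a,b)=\sign x(\omega)\cdot\mathbf 1\{a<\pi(\omega)\}\cdot\mathbf 1\{u(\omega)/e<b\le u(\omega)\}.
\]
It satisfies \eqref{eq:feature}. For $L_q$ the variable $b$ integrates to $1$, so the algorithm makes the same predictions as with \eqref{eq:Lqfeature}. Direct integration gives
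\[
x(\omega)=\frac{C_0\theta}{q(1-e^{-\theta})}\iint\phi_x(\omega,a,b)\,a^{1/q-1}b^\theta\,da\,\frac{db}b .
\]

Run the algorithm with $\phi_t=\phi_{x_t}$, and take $w$ and $\lambda$ from Lemma~\ref{lem:core}. We shall prove that
\begin{equation}\label{eq:goal}
\Bigl\|\sum_tw_tx_t\Bigr\|\le C\sqrt\lambda\,\rho T,
\end{equation}
with an additional factor $\ell$ if $p=4q/(3q-2)$. Lemma~\ref{lem:core}(a) with $F_t=f(x_t)$ then gives both theorems, since $\rho T=T^{\kappa^*}$ and $2C\|f\|\sqrt\lambda-\lambda/250\le250C^2\|f\|^2$.

\emph{Decomposition of a functional.} Let $\|f\|\le1$. For $\alpha,\sigma\in\{2^j:j\in\mathbb Z\}$ put
\[
S_{\alpha,\sigma}=\{(\omega,a,b):\ \alpha bg(\omega)\le a<2\alpha bg(\omega),\ \ \sigma h(\omega)\le a<2\sigma h(\omega)\}.
\]
These sets cover all points with $g(\omega)h(\omega)>0$. Integrating first over $b$ gives $\nu(S_{\alpha,\sigma})\le\sigma\ln2\int h\le\sigma$. Integrating first over $a$ gives $\int_{S_{\alpha,\sigma}}|\phi_x|\,d\nu\le\alpha\int ug\le\alpha$. So Lemma~\ref{lem:core}(b) applies to $S_{\alpha,\sigma}$. On this set, by \eqref{eq:factor},
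\[
|f(\omega)|\,a^{1/q-1}b^\theta\le C_0(bg/a)^\theta(h/a)^{1-1/p}\le C_0\alpha^{-\theta}\sigma^{1/p-1}.
\]
Write $\alpha=\sigma/N$, where $N$ also runs over the integer powers of two. We obtain
\begin{equation}\label{eq:sum}
\frac1T\Bigl|f\Bigl(\sum_tw_tx_t\Bigr)\Bigr|\le C\sum_NN^\theta\Sigma_N,\qquad
\Sigma_N=\sum_\sigma\sigma^{1/q-1}J(S_{\sigma/N,\sigma}).
\end{equation}

\emph{Summation.} By the choice of $\rho$, we have $\rho\ge T^{-4/(3q+2)}$ and $\rho\ge T^{-p/(p+q)}$. Hence
\begin{equation}\label{eq:rho}
\rho^{\frac14-\frac1{2q}}T^{-\frac1q}\le\rho,\qquad
\rho^{1-\frac1p-\frac1q}T^{-\frac1q}\le\rho,\qquad
\Bigl(\frac\ell{\rho T}\Bigr)^{2/q}\le C\rho .
\end{equation}
The last inequality uses $4/(3q+2)<2/(q+2)$. Since $2<q<\infty$, splitting at $\sigma=1/(\beta^2T)$ shows that for every $\beta>0$,
\begin{equation}\label{eq:geom}
\sum_\sigma\sigma^{1/q-1}\min\{\beta\sigma,\sqrt{\sigma/T}\}\le C\beta^{1-2/q}T^{-1/q}.
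\end{equation}

Suppose first that $N>1/\rho$. The first two bounds of Lemma~\ref{lem:core}(b) and \eqref{eq:geom} with $\beta=1/N$ give
\[
N^\theta\Sigma_N\le C\sqrt\lambda\,N^{1/p+1/q-1}T^{-1/q}.
\]
The exponent of $N$ is negative. By the second inequality in \eqref{eq:rho}, these terms sum to at most $C\sqrt\lambda\,\rho$.

Next let $1\le N\le1/\rho$. Put $\beta=(\rho/N^3)^{1/4}$ and $\sigma_0=\ell^2N^3/(\rho T^2)$. For $\sigma\ge\sigma_0$ the third bound of Lemma~\ref{lem:core}(b) gives $J\le6\lambda^{1/4}\beta\sigma$, which we combine with the second bound and \eqref{eq:geom}. For $\sigma<\sigma_0$ we use $J\le\sigma/N$. This gives
\begin{equation}\label{eq:middle}
N^\theta\Sigma_N\le C\sqrt\lambda\,\rho^{\frac14-\frac1{2q}}T^{-\frac1q}N^{\frac1p+\frac1{2q}-\frac34}
+CN^{\frac1p+\frac2q-1}\Bigl(\frac{\ell^2}{\rho T^2}\Bigr)^{1/q}.
\end{equation}
The first terms form a geometric progression in $N$. By the first two inequalities in \eqref{eq:rho}, their values at $N=1$ and at $N=1/\rho$ are at most $C\sqrt\lambda\,\rho$. Their sum is therefore at most $C\sqrt\lambda\,\rho$, unless the exponent of $N$ vanishes. This happens exactly when $p=4q/(3q-2)$, and then we lose a factor of at most $\ell$. In the second terms the exponent of $N$ is less than $1/q$. They sum to at most $C(\ell/(\rho T))^{2/q}\le C\rho$.

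Finally let $N<1$. Since $|\phi_t|\le1$, we may apply Lemma~\ref{lem:core}(b) with $\sigma$ in place of $\alpha$. So $\Sigma_N$ is bounded by the right side of \eqref{eq:middle} at $N=1$, which is at most $C\sqrt\lambda\,\rho$. The series $\sum_{N<1}N^\theta$ converges.

Substituting the three estimates into \eqref{eq:sum} proves \eqref{eq:goal}.
\end{proof}

\subsection*{Proofs of Corollaries~\ref{cor:analytic} and~\ref{cor:AA}}
Let $\varphi$ map the unit disc conformally onto $U_\delta$, with $\varphi(0)=0$ and $\varphi(\zeta_0)=1$ for some $\zeta_0\in(0,1)$.

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
For $y\in[-1,1]^{t-1}$, the function $\zeta\mapsto\gamma_t(\varphi(\zeta)y)$ is holomorphic and bounded by $M$ in the unit disc. Its $j$th Taylor coefficient has modulus at most $M$. Since $\varphi(0)=0$, this coefficient is a polynomial in $y$ of degree at most $j$.

Let $\widetilde\gamma_t(y)$ be the real part of the Taylor polynomial of order $k$, evaluated at $\zeta_0$. Then $\widetilde\gamma$ is a forecaster of degree $k$. For $k=\lceil C_\delta\ln(MT)\rceil$,
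\[
|\widetilde\gamma_t-\gamma_t|\le\frac{M\zeta_0^{k+1}}{1-\zeta_0}\le\frac1{4MT}.
\]
The cumulative losses of the two forecasters then differ by at most $1$. Apply Theorem~\ref{thm:lower}, using the signals constructed for this $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:AA}]
As $U_\delta^t$ is convex and $Z_t$ has no zeros there, $\ln Z_t$ extends holomorphically from the real cube to $U_\delta^t$. Its real part is at most $\delta^2T/2$, and $|\ln Z_t(0)|\le T/2$. Let $\varrho<1$ be the supremum of $|\varphi^{-1}|$ on $U_{\delta/2}$. For $y\in U_{\delta/2}^t$ consider the function
\[
\Phi(\zeta)=\ln Z_t\Bigl(\bigl(\varphi(\zeta\varphi^{-1}(y_s)/\varrho)\bigr)_{s\le t}\Bigr)
\]
on the unit disc. The Borel--Carath\'eodory inequality gives
\[
|\ln Z_t(y)|=|\Phi(\varrho)|\le\frac{2\varrho}{1-\varrho}\sup\operatorname{Re}\Phi+\frac{1+\varrho}{1-\varrho}|\Phi(0)|\le C_\delta T .
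\]
The forecaster is therefore $(\delta/2,C_\delta T)$-analytic, where we may take $C_\delta\ge2$, and Corollary~\ref{cor:analytic} applies.
\end{proof}

\end{document}
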